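# A Short Convergence Proof for Langevin Multiplicative Weights Update

Claude

*Autonomous unpublished manuscript*

## Abstract

Feng, Wang and Xie (2025) proposed Langevin Multiplicative Weights Update (LMWU) for nonconvex optimization over simplices and stated a non-asymptotic bound on its expected error. Their theorem is false as printed, because the printed update can leave the simplex. We repair the update by completing a square and prove the bound by a short argument on the sphere. The argument uses one entropy identity and one telescoping sum. It needs no Wasserstein distance, Talagrand inequality, curvature expansion or convergence theorem for a sampling algorithm. The published inequality follows unchanged when the initial relative entropy is at most one, which the original proof implicitly requires. For other initial distributions its first term needs a correction, which we supply. The minimizer may lie on the boundary, and the step-size error improves from $O(\sqrt\epsilon)$ to $O(\epsilon)$.

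## 1 Introduction

The problem studied here is the global minimization of a smooth, possibly nonconvex function over probability simplices,

$$f^*=\min_{x\in\Delta_1\times\dots\times\Delta_N}f(x).\tag{1}$$

LMWU adds noise at inverse temperature $\beta$ to a multiplicative weights step of size $\epsilon$. The main theorem of Feng, Wang and Xie (2025), cited below as FWX, asserts that

$$|\mathbb Ef(x_k)-f^*|\le\Big(\frac M2\sigma+B\Big)\sqrt{\frac2\alpha}\Big(e^{-\frac3{16}\alpha\epsilon k}+\frac{C\epsilon}\alpha\Big)^{1/2}+\frac K\beta+\frac1\beta\log\frac1{\mathrm{poly}(\beta^{-1})}.\tag{2}$$

Here $\alpha$ is a log-Sobolev constant of the Gibbs measure $\nu\propto e^{-\beta f}$. The other constants are recalled in Section 3.2.

The argument of FWX has four parts. It imports a sampling theorem of Gatmiry and Vempala (2022), converts entropy into Wasserstein distance, converts that distance into objective values, and estimates the bias of $\nu$ by a curvature expansion. Two points must be corrected before the theorem can be proved.

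1. **The update.** With the printed update, $x_1$ leaves the simplex with positive probability, and $\mathbb Ef(x_1)=\infty$ for a quadratic $f$ (Proposition B.1). We replace its drift correction and keep its gradient term, Gaussian term and normalization. Our theorem concerns this repaired update.
2. **The first term.** Write $H_0$ for the initial relative entropy. The entropy estimate used in FWX forces $H_0\le1$, as one sees by taking $k=0$ and $\epsilon\to0$. The theorem it quotes has a factor $H_0$ and is stated at unit temperature. The term corresponding to that theorem is therefore $H_0e^{-3\alpha\epsilon k/(16\beta)}$. The printed term fails for general initial laws (Proposition B.2).

We prove (2) as printed when $H_0\le1$, and with the corrected term for every finite $H_0$. Both follow from a simpler estimate.

**Theorem 1.1 (Informal).** *On a simplex of dimension $d$, the expected error of repaired LMWU after $k$ steps is at most*
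$$\frac{H_0}{\beta}e^{-2\alpha\epsilon k/\beta}+O(\epsilon)+O\Big(\frac{d\log\beta}{\beta}\Big).$$

| | Domain | Discretization error | From entropy to objective value |
|---|---|---|---|
| FWX | simplex | imported sampling theorem | Talagrand inequality, coupling, curvature expansion |
| Li and Erdogdu (2020) | spheres | entropy interpolation, exact Brownian increments | separate tail bound for $\nu$ |
| Naldi et al. (2026) | $\mathbb R^n$ | imported sampling theorem | weighted Pinsker inequality, separate bias bound |
| This work | simplex | Taylor expansion, telescoping | one identity, which includes the bias |

*Table 1: Ingredients of related proofs.*

**Other related works.** The proof scheme of FWX comes from Raginsky, Rakhlin and Telgarsky (2017). Naldi et al. (2026) showed in $\mathbb R^n$ that its passage through Wasserstein distance can be avoided. We avoid it with the classical Gibbs variational identity.

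Our discretization lemma follows the weak-error method of Talay and Tubaro (1990). Xu et al. (2018) used weak-error estimates for Langevin optimization. The closest result to the lemma is that of Bharath et al. (2023), who obtain first-order weak error on compact manifolds. We claim no novelty for the method, and we prove the case we need.

The square-root isometry between simplex and sphere is classical (Akin 1979). It is used for sampling by Lan and Shahbaba (2015), and for optimization by Li, McKenzie and Yin (2021) and by Bhaya, Mirandola and Mayrink Verdun (2026). Preserving positivity by writing a step as a square is familiar from the simulation of square-root diffusions (Alfonsi 2005). Our contribution is the repair of LMWU and the short route from these tools to (2).

## 2 Preliminaries

We work on a single simplex $\Delta=\{x\in\mathbb R^n:x_i\ge0,\ \sum_ix_i=1\}$, with dimension $d=n-1\ge1$ and center $\mathbf 1=(\frac1n,\dots,\frac1n)$. Appendix A treats products. FWX take $f$ to be sufficiently smooth on the closed simplex. We read this as $C^\infty$ on a neighborhood of $\Delta$.

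### 2.1 Riemannian Geometry

**Shahshahani metric.** The interior of $\Delta$ carries the metric $\sum_idx_i^2/x_i$. Put

$$\Sigma=\{u\in\mathbb R^n:|u|=2\},\qquad q(u)=\tfrac14(u_1^2,\dots,u_n^2),\qquad F=f\circ q.$$

Since $dx_i^2/x_i=du_i^2$, the map $q$ is an isometry from each open orthant of $\Sigma$ onto the interior of $\Delta$. In particular, that interior is geodesically convex, has diameter $\pi$, and has finite volume $\mathrm{Vol}(\Delta)$. The function $F$ is smooth on all of $\Sigma$. It is also *even*, meaning invariant under every change of signs of the coordinates.

**Elliptic estimate.** The Langevin generator on $\Sigma$ is

$$L\phi=\beta^{-1}\Delta_\Sigma\phi-\langle\operatorname{grad}F,\operatorname{grad}\phi\rangle,$$

where $\Delta_\Sigma$ is the Laplace–Beltrami operator. We use two textbook facts about Sobolev norms on a closed manifold (Taylor 2011, Chapters 4–5):

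- $\|\phi\|_{H^{s+2}}\le c(\|L\phi\|_{H^s}+\|\phi\|_{L^2})$ for $s\ge0$;
- $\|\phi\|_{C^4}\le c\|\phi\|_{H^{2m}}$ when $2m>4+d/2$.

Fix such an integer $m$. Together they give, for smooth $\phi$,

$$\|\phi\|_{C^4}\le c\sum_{j=0}^m\|L^j\phi\|_{L^2}.\tag{3}$$

Unless stated otherwise, $c$ denotes a constant that depends only on $f,n,\beta$.

### 2.2 Distributions on the Manifold

**Lifting.** We identify a law on $\Delta$ with its even lift to $\Sigma$. Let $\mu$ be the normalized volume, and let $\nu\propto e^{-\beta F}\mu$. Lifting preserves relative entropy and Fisher information,

$$H(\rho|\nu)=\mathbb E_\rho\log\frac{d\rho}{d\nu},\qquad I(\rho|\nu)=\mathbb E_\rho\Big|\operatorname{grad}\log\frac{d\rho}{d\nu}\Big|^2.$$

**Log-Sobolev inequality.** If $\nu$ satisfies the log-Sobolev inequality on the simplex with constant $\alpha$, then every even $\rho$ with a smooth positive density satisfies

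$$H(\rho|\nu)\le\frac1{2\alpha}I(\rho|\nu).\tag{4}$$

**Langevin semigroup.** The Markov semigroup $P_t=e^{tL}$ is symmetric in $L^2(\nu)$, has a smooth positive kernel for $t>0$, and preserves evenness. Inequality (4) has two standard consequences (Bakry, Gentil and Ledoux 2014, Chapters 4–5). For even $\rho_0$, and for smooth even $\psi$ with $\mathbb E_\nu\psi=0$,

$$H(\rho_0P_t|\nu)\le e^{-2\alpha t/\beta}H(\rho_0|\nu),\qquad\|P_t\psi\|_{L^2(\nu)}\le e^{-\alpha t/\beta}\|\psi\|_{L^2(\nu)}.\tag{5}$$

Their proofs use (4) only for even densities. The first follows from $\frac d{dt}H=-\beta^{-1}I$. For the second, apply (4) to $(1+s\psi)\nu$ and let $s\to0$ to get $\alpha\|\psi\|^2\le\|\operatorname{grad}\psi\|^2$. Then use $\frac d{dt}\|P_t\psi\|^2=-2\beta^{-1}\|\operatorname{grad}P_t\psi\|^2$.

## 3 Main Results

### 3.1 From MWU to Langevin MWU

The update of FWX is

$$x_i\leftarrow\frac{x_i-\epsilon x_i\partial_if+V_i}{1-\epsilon\sum_jx_j\partial_jf+\sum_jV_j},\qquad V_i=\kappa_i+\sqrt{2\epsilon\beta^{-1}x_i}\,z_i,\tag{6}$$

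where the $z_i$ are independent standard Gaussians. Setting $V=0$ gives linear MWU. The term $\kappa_i$ is meant to supply the drift of Shahshahani Brownian motion, and is printed as

$$\kappa_i=\frac\epsilon{2\beta}\big(n+1-(1+x_i)S_x\big),\qquad S_x=\sum_j\frac1{x_j}.\tag{7}$$

Appendix B shows that (7) gives a different drift. We choose $\kappa_i$ so that the numerator in (6) is a square.

> **Algorithm 1: Langevin MWU, repaired.** Draw $x_0\sim\rho_0$. At each step, draw a fresh $z\sim\mathcal N(0,I_n)$ and set
> $$\eta_i=\sqrt{\frac\epsilon{2\beta}}\,z_i-\frac\epsilon2\sqrt{x_i}\,\partial_if(x),\qquad x_i\leftarrow\frac{(\sqrt{x_i}+\eta_i)^2}{\sum_j(\sqrt{x_j}+\eta_j)^2}.$$

This is exactly (6) with $\kappa_i=\eta_i^2$, and its iterates stay in $\Delta$. On the sphere it is a Euclidean Langevin step followed by normalization:

$$u\leftarrow\frac{2(u+\xi)}{|u+\xi|},\qquad\xi=-\epsilon\nabla F(u)+\sqrt{2\epsilon/\beta}\,z.\tag{8}$$

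Indeed, $\partial_iF=\frac12u_i\,\partial_if$, and the signs of the $u_i$ can be absorbed into $z$ without changing its law. Hence $q$ maps the chain (8) to Algorithm 1. If $Q$ is the transition operator of (8), then $\mathbb Ef(x_k)=\mathbb E_{\rho_0}Q^kF$.

### 3.2 Main Theorem

We need only two of the five assumptions of FWX, their second and fifth.

**Assumption 1.** In the Shahshahani metric, $\operatorname{grad}f$ is $M$-Lipschitz and $|\operatorname{grad}f(x)|\le\frac M2\operatorname{dist}(\mathbf 1,x)+B$, where $M,B>0$.

Thus $\|\operatorname{Hess}F\|\le M$ on the open orthants, and by continuity on all of $\Sigma$.

**Assumption 2.** The measure $\nu$ satisfies the log-Sobolev inequality with constant $\alpha>0$.

As in FWX, let

$$\sigma^2=\max\big\{\mathbb E\operatorname{dist}(\mathbf 1,x_k)^2,\ \mathbb E_\nu\operatorname{dist}(\mathbf 1,\cdot)^2\big\},$$

and let $K$ bound the differential entropy of $\nu$ for all $\beta$. That entropy equals $\log\mathrm{Vol}(\Delta)-H(\nu|\mu)$, so the condition on $K$ just says $K\ge\log\mathrm{Vol}(\Delta)$. Finally, put

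$$\Gamma=1+\frac d2\log(1+20\beta M),\qquad p_\beta=\mathrm{Vol}(\Delta)\,e^{-2d-2\Gamma}.$$

**Theorem 3.1.** *Let Assumptions 1 and 2 hold, let $H_0=H(\rho_0|\nu)<\infty$, and write $h_k=H_0e^{-2\alpha\epsilon k/\beta}$. There is a constant $C_1$, depending only on $f,n,\beta$, such that for all $\epsilon>0$ and $k\ge0$ the iterates of Algorithm 1 satisfy*

$$0\le\mathbb Ef(x_k)-f^*\le\frac{h_k+\Gamma}\beta+C_1\epsilon.\tag{9}$$

*Moreover, with $C=\alpha\beta C_1$,*

$$|\mathbb Ef(x_k)-f^*|\le\Big(\frac M2\sigma+B\Big)\sqrt{\frac2\alpha}\Big((h_k-1)_++\frac{C\epsilon}\alpha\Big)^{1/2}+\frac K\beta+\frac1\beta\log\frac1{p_\beta}.\tag{10}$$

FWX take $\beta$ large. As soon as $\beta M\ge1$, the quantity $p_\beta$ is at least the monomial

$$\mathrm{poly}(\beta^{-1})=\mathrm{Vol}(\Delta)\,e^{-2n}(21M)^{-d}\beta^{-d}.$$

So (10) implies (2) whenever $h_k\le1$, and in particular for every $k$ if $H_0\le1$. For general $H_0$ it implies the corrected bound, because $(h_k-1)_+\le H_0e^{-3\alpha\epsilon k/(16\beta)}$.

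By (9), the error is at most $\delta$ once

$$\frac\Gamma\beta\le\frac\delta3,\qquad\epsilon\le\frac\delta{3C_1},\qquad k\ge\frac\beta{2\alpha\epsilon}\log\frac{3H_0}{\beta\delta}.$$

Appendix C.3 shows that $C$ can be taken polynomial in $\beta$ and independent of $\alpha$.

### 3.3 Proof of the Theorem

We use two lemmas, both proved in Appendix C. The first bounds the optimization error of any law by its relative entropy.

**Lemma 3.2.** *Let $G$ be smooth on $\Sigma$ with $\|\operatorname{Hess}G\|\le M$, and let $\nu_G\propto e^{-\beta G}\mu$. Every probability measure $\rho$ on $\Sigma$ satisfies*
$$\beta\,(\mathbb E_\rho G-\min G)\le H(\rho|\nu_G)+\Gamma.$$

The second compares the algorithm with the diffusion. It concerns only the function $F$, so we never need the density or the entropy of $x_k$.

**Lemma 3.3.** *There is $C_1=C_1(f,n,\beta)$ such that $\|Q^kF-P_{k\epsilon}F\|_\infty\le C_1\epsilon$ for all $\epsilon>0$ and $k\ge0$.*

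**Proof of (9).** Apply Lemma 3.3, then Lemma 3.2, then (5):

$$\mathbb Ef(x_k)-f^*\le\mathbb E_{\rho_0P_{k\epsilon}}F-f^*+C_1\epsilon\le\frac{H(\rho_0P_{k\epsilon}|\nu)+\Gamma}\beta+C_1\epsilon\le\frac{h_k+\Gamma}\beta+C_1\epsilon.\qquad\square$$

This already proves convergence. It remains to put the estimate in the form used by FWX.

**Proof of (10).** The last two terms of (10) sum to at least $(2d+2\Gamma)/\beta$.

*Case $\alpha\le\beta M$.* Put $a=\frac M2\sigma+B$ and $D=\mathbb Ef(x_k)-f^*-(\Gamma+1)/\beta$. It suffices to bound $D$ by the first term of (10), and we may assume $D>0$. By (9),

$$D\le\frac1\beta\Big((h_k-1)_++\frac{C\epsilon}\alpha\Big).$$

Integrating the gradient bound along a geodesic gives $|f(x)-f(\mathbf 1)|\le\frac M4r^2+Br$, where $r=\operatorname{dist}(\mathbf 1,x)$. Lemma 3.2 with $\rho=\nu$ gives $\mathbb E_\nu f\le f^*+\Gamma/\beta$. Hence

$$D\le\mathbb Ef(x_k)-\mathbb E_\nu f\le\frac M2\sigma^2+2B\sigma\le\frac{2a^2}M.$$

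Multiplying the two bounds on $D$ and using $\beta M\ge\alpha$ yields

$$D^2\le\frac{2a^2}\alpha\Big((h_k-1)_++\frac{C\epsilon}\alpha\Big).$$

*Case $\alpha>\beta M$.* In this case $f$ is nearly constant. Take the even law $\rho\propto e^{\beta F}\mu$. Integration by parts on $\Sigma$ gives

$$I(\rho|\nu)=4\beta^2\,\mathbb E_\rho|\operatorname{grad}F|^2=-4\beta\,\mathbb E_\rho\Delta_\Sigma F\le4\beta Md,$$

so $H(\rho|\nu)\le2d$ by (4). Lemma 3.2 with $G=F$ and with $G=-F$ gives

$$\beta(\mathbb E_\rho F-f^*)\le2d+\Gamma,\qquad\beta(\max f-\mathbb E_\rho F)\le\Gamma.$$

Adding these, we get $\max f-f^*\le(2d+2\Gamma)/\beta$, which implies (10). $\square$

## 4 Application in Portfolio Management

The portfolio losses in FWX are polynomials in the asset weights. Every polynomial satisfies Assumption 1 for some $M$ and $B$, because $F$ is smooth and $\Sigma$ is compact. It also satisfies Assumption 2 for some $\alpha$, because the log-Sobolev inequality on the sphere is stable under bounded perturbations of the potential (Bakry, Gentil and Ledoux 2014, Chapter 5). Theorem 3.1 therefore applies to every long-only polynomial portfolio problem, including those whose optimum gives some assets zero weight.

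## 5 Conclusion

Once its numerator is completed to a square, LMWU is a normalized Langevin step on the sphere. Its convergence then follows from entropy decay for the diffusion, the Gibbs identity and a weak-error estimate for the objective. We have not tracked how $C_1$ depends on the dimension, and $\alpha$ may be exponentially small in $\beta$, as is usual for nonconvex objectives.

## Appendix A: Multi-Agent LMWU

For problem (1), each agent runs Algorithm 1 in its own block with independent noise. Let $\Delta$ be the product of the $N$ simplices, $\Sigma$ the product of the $N$ spheres, and $d$ its dimension. Theorem 3.1 then holds with $20N$ in place of $20$ in $\Gamma$.

Only two steps change. In C.1, use a product of $N$ balls of radius $2\pi\lambda$. It has measure at least $\lambda^d$, and its points have squared distance at most $4\pi^2N\lambda^2$ from its center. In C.2, apply the normalization and the cutoff to each block separately.

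## Appendix B: Why the Printed Statement Must Be Changed

Every smooth $f\ge0$ satisfies all five assumptions of FWX. Section 4 covers the gradient bounds and the log-Sobolev inequality. Dissipativity holds with a large additive constant because the diameter is finite, and the entropy is at most $\log\mathrm{Vol}(\Delta)$.

**Proposition B.1.** *Start (6)–(7) at any interior point, with any $\epsilon,\beta>0$. The first iterate lies outside $\Delta$ with positive probability. For $f(x)=\sum_i(x_i-1/n)^2$, the expected value of $f$ at that iterate is infinite.*

*Proof.* The numerators $W_1,\dots,W_n$ in (6) are independent nondegenerate Gaussians, and the denominator is $T=\sum_jW_j$. So $(W_1,T)$ has a continuous positive density on $\mathbb R^2$. Therefore $W_1/T<0$ with positive probability. Also $\mathbb E(W_1/T-1/n)^2=\infty$, since $t^{-2}$ is not integrable at $0$. $\square$

The printed drift is also wrong in the interior. Expand (6)–(7) in powers of $\sqrt\epsilon$ at a fixed interior point. The coefficient of $\epsilon$ has mean

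$$-x_i\Big(\partial_if-\sum_jx_j\partial_jf\Big)+(n+1-S_x)\,\frac{1-nx_i}{2\beta}.$$

Since $\Delta_\Sigma(u_i^2/4)=(1-nx_i)/2$, the Langevin drift is the same expression with $1$ in place of $n+1-S_x$. But $S_x\ge n^2$, so the printed factor is always negative.

**Proposition B.2.** *Fix $n$ and $K$. Suppose the last two terms of (2) have the form $R(\beta M)/\beta$ with $R(s)=o(s)$ as $s\to\infty$, as they do in FWX and in (10). Then there are $f$ and $\beta$ for which Algorithm 1, started from $\mu$, violates (2) for every $C$ independent of $\epsilon$ and $k$.*

*Proof.* Fix a smooth nonconstant $f\ge0$. Choose $\beta$ large, and then $t>0$ small, so that $\mathbb E_\mu P_tF-f^*>R(\beta M)/\beta$.

For $\lambda>0$, the data $(\lambda f,\beta/\lambda,\epsilon/\lambda)$ give the same iterates, the same $\nu$ and the same $\alpha$, while $M$ and $B$ are multiplied by $\lambda$. Suppose (2) holds for each of these problems. Divide it by $\lambda$, take $\epsilon=t/k$, and let $k\to\infty$. By Lemma 3.3 and $\sigma\le\pi$,

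$$\mathbb E_\mu P_tF-f^*\le\Big(\frac M2\pi+B\Big)\sqrt{\frac2\alpha}\,e^{-3\alpha t/(32\lambda)}+\frac{R(\beta M)}\beta.$$

This is false for small $\lambda$. $\square$

The scaling leaves $H_0$ unchanged, so restoring the factor $H_0$ alone would not rescue (2).

## Appendix C: Missing Proofs

### C.1 Proof of Lemma 3.2

We may assume $\min G=0$ and $H(\rho|\nu_G)<\infty$. Put $Z=\mathbb E_\mu e^{-\beta G}$. The definition of relative entropy gives

$$H(\rho|\nu_G)=H(\rho|\mu)+\beta\,\mathbb E_\rho G+\log Z.\tag{11}$$

Since $H(\rho|\mu)\ge0$, it suffices to show $Z\ge e^{-\Gamma}$.

For $0<\lambda\le1$, a ball of radius $2\pi\lambda$ in $\Sigma$ has $\mu$-measure

$$\frac{\int_0^{\lambda\pi}\sin^{d-1}\theta\,d\theta}{\int_0^\pi\sin^{d-1}\theta\,d\theta}\ge\lambda^d,$$

because $\sin(\lambda\theta)\ge\lambda\sin\theta$ on $[0,\pi]$. Take $\lambda=(1+20\beta M)^{-1/2}$, and center the ball at a minimizer of $G$. The gradient vanishes there, so on the ball $\beta G\le\frac12\beta M(2\pi\lambda)^2\le1$. Hence $Z\ge e^{-1}\lambda^d=e^{-\Gamma}$. $\square$

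### C.2 Proof of Lemma 3.3

For $\epsilon>1$, any $C_1\ge\max f-f^*$ works. Assume $\epsilon\le1$.

*One step.* We claim that every smooth $\phi$ on $\Sigma$ satisfies

$$\|Q\phi-P_\epsilon\phi\|_\infty\le c\,\epsilon^2\|\phi\|_{C^4}.\tag{12}$$

Fix a smooth $\chi:(0,\infty)\to[0,1]$ with compact support that equals $1$ on $[1,3]$. Set $\Phi(y)=\chi(|y|)\,\phi(2y/|y|)$, so that $\|\Phi\|_{C^4(\mathbb R^n)}\le c\|\phi\|_{C^4}$. Uniformly in $u\in\Sigma$, the Gaussian increment in (8) satisfies

$$\mathbb E\xi=-\epsilon\nabla F(u),\qquad\mathbb E\xi_i\xi_j=\frac{2\epsilon}\beta\delta_{ij}+O(\epsilon^2),\qquad\mathbb E\xi_i\xi_j\xi_l=O(\epsilon^2),\qquad\mathbb E|\xi|^4=O(\epsilon^2).$$

The cutoff matters only when $|\xi|>1$, an event of probability at most $\mathbb E|\xi|^4$. Taylor's formula for $\Phi(u+\xi)$ with fourth-order remainder therefore gives

$$Q\phi(u)=\phi(u)+\epsilon\Big(\beta^{-1}\sum_i\partial_i^2\Phi-\nabla F\cdot\nabla\Phi\Big)(u)+O(\epsilon^2\|\phi\|_{C^4}).$$

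Near $\Sigma$, the function $\Phi$ is constant along rays. Its Euclidean gradient and Laplacian at $u$ thus equal $\operatorname{grad}\phi(u)$ and $\Delta_\Sigma\phi(u)$, and the bracket is $L\phi(u)$. On the other hand,

$$P_\epsilon\phi=\phi+\epsilon L\phi+\int_0^\epsilon(\epsilon-s)P_sL^2\phi\,ds,$$

and $\|P_sL^2\phi\|_\infty\le c\|\phi\|_{C^4}$. Subtracting proves (12).

*Summation.* Let $\phi_t=P_tF-\mathbb E_\nu F$. Each $L^j\phi_0$ is even and has $\nu$-mean zero, and $L^j\phi_t=P_tL^j\phi_0$. The norms of $L^2(\mu)$ and $L^2(\nu)$ are equivalent, so (3) and (5) give

$$\|\phi_t\|_{C^4}\le c\,e^{-\alpha t/\beta}.$$

The operator $Q-P_\epsilon$ annihilates constants, so telescoping gives

$$Q^kF-P_{k\epsilon}F=\sum_{j=0}^{k-1}Q^{k-1-j}(Q-P_\epsilon)\phi_{j\epsilon}.$$

Since $Q$ does not increase the supremum norm, (12) yields

$$\|Q^kF-P_{k\epsilon}F\|_\infty\le c\,\epsilon^2\sum_{j\ge0}e^{-\alpha j\epsilon/\beta}\le c\Big(1+\frac\beta\alpha\Big)\epsilon.$$

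Here we may use the best log-Sobolev constant, which is determined by $f,n,\beta$. $\square$

### C.3 Remarks on the Constants

These remarks are not needed for Theorem 3.1.

**The constant $C$.** Let $\beta\ge1$ and $\omega=\max f-f^*$. In this paragraph $c$ depends only on $f,n,M$. The constant in (12) is of this kind, and so are the bounds on $\|L^j\phi_0\|_\infty$.

Write $\Delta_\Sigma\phi=\beta L\phi+\beta\langle\operatorname{grad}F,\operatorname{grad}\phi\rangle$. The elliptic estimate for $\Delta_\Sigma$ and interpolation give

$$\|\phi\|_{H^{s+2}}\le c\big(\beta\|L\phi\|_{H^s}+\beta^{s+2}\|\phi\|_{L^2(\mu)}\big).$$

So (3) holds in $L^2(\mu)$ with constant $c\beta^r$ for some $r=r(n)$. Since $d\mu/d\nu\le e^{\beta\omega}$, (5) and the Markov property of $P_t$ give

$$\|L^j\phi_t\|_{L^2(\mu)}\le c\min\{1,e^{\beta\omega/2-\alpha t/\beta}\}.$$

Summing as in C.2, we get $C_1\le c\beta^{r+2}(1+1/\alpha)$. The constant $C$ is used only when $\alpha\le\beta M$, so $C=c\beta^{r+4}$ suffices.

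**The polynomial.** For nonconstant $f$ and large $\beta$, the second case in the proof of (10) cannot occur, since it forces $\beta\omega\le2d+2\Gamma$. Then $p_\beta$ may be replaced by $\mathrm{Vol}(\Delta)e^{-\Gamma-1}$. This has order $\beta^{-d/2}$, the leading order of the expression in the appendix of FWX.

**The constant $K$.** Suppose $K$ bounds the entropy only at the value of $\beta$ in use. Identity (11) with $\rho=\nu$ gives $H(\nu|\mu)\le\Gamma$, and hence $K\ge\log\mathrm{Vol}(\Delta)-\Gamma$. Inequality (10) then holds with $p_\beta e^{-\Gamma}$ in place of $p_\beta$.
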